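\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ts}{T_{\rm s}}
\newcommand{\PW}{\mathcal{W}}
\newcommand{\TP}{\mathcal{T}}
\newcommand{\bt}{\bar t}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The High-SNR Capacity of Real Bandlimited Channels with Independent Gaussian Sampling Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The capacity of a channel with sampled cyclostationary noise is sensitive to small changes in the sampling clock. Existing characterizations let the clock act on the noise only. Here it acts on the information signal as well. We consider a real bandlimited signal of power $P$, sampled pointwise at instants that carry independent Gaussian errors. The noise is memoryless and Gaussian, with a continuous, positive and periodic variance. Jitter places a well-known ceiling on the signal-to-noise ratio (SNR). We prove that it places none on capacity. For every fixed positive jitter variance and every fixed sampling rate, above or below the Nyquist rate, the capacity is
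\[
\log\log P-\log\log\log P+\kappa-\log 2\pi+o(1)
\]
nats per Nyquist interval as $P\to\infty$. The constant $\kappa$ is minus the expected logarithm of the distance from a point to the nearest sampling instant. It is maximized over the point if the transmitter knows the sampling offset, and averaged otherwise. For Nyquist-rate sampling we also find the capacity up to $o(1)$ when the jitter deviation $\sigma$ tends to zero and $P=\sigma^{-\alpha}$, $2<\alpha<4$. If only the receiver knows the offset, it is $\log(e^2/(\pi\sigma))$, which is $12.6$~dB above the usual ceiling for a flat spectrum. Knowing the offset at the transmitter adds $\log\log(\sigma^2P)$ and an explicit constant.
\end{abstract}

\section{Introduction}

A digital receiver sees its channel through a sampler, and in interference-limited communications the position of the sampling instants matters. The interference is itself a communications signal, so its variance is periodic in time. Shlezinger, Abakasanga, Dabora and Eldar \cite{SADE} characterized the capacity of the resulting memoryless Gaussian channel, both when the period of the interference is commensurate with the sampling interval (synchronous sampling) and when it is not (asynchronous sampling). They found that a very small change of the clock can change capacity substantially. Since every real clock jitters, they advised coding at the asynchronous capacity. Their analysis was later extended to noise with memory \cite{DA} and to source coding \cite{ASD}.

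In these channel models the clock acts on the interference alone, and each transmitted symbol is still read at exactly the right time. In the theory of sub-Nyquist sampled capacity \cite{CEG,CGE} the sampling instants may be irregular, but they are known. This leaves open the question behind the advice of \cite{SADE}: what rate survives when the sampling instants themselves are uncertain?

A timing error $\delta$ changes a sample of $x(t)$ by about $\delta x'(t)$, which grows with the signal. The mean-square analysis of this error goes back to Balakrishnan \cite{Bal}. It leads to the familiar ceiling on the SNR of an analog-to-digital converter \cite{Wal,LF}. Nonlinear estimators which improve on linear processing of jittered samples were developed in \cite{WG}, and bounds on information rates under timing errors were given in \cite{Zeng}. To our knowledge, it was not known whether the capacity of a bandlimited channel with independent sampling jitter stays bounded as the power grows.

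In this paper we add independent Gaussian jitter to the real-valued model of \cite{SADE} and determine the capacity at high power up to a vanishing term. The capacity is unbounded, and grows as $\log\log P-\log\log\log P$ nats per Nyquist interval. Both terms are the same for every sampling rate and every positive jitter variance. The sampler enters only through an explicit additive constant, and the interference profile does not enter at all.

The reason is that a bandlimited signal can be made extremely flat at isolated points. Once every $K$ Nyquist intervals, about $K$ zeros of $x'$ can be placed at one point. At distance $r$ from that point, $x$ then differs from a constant by a fraction of about $(\pi r/K)^K$ of its amplitude. One sample thus carries about $K\log(K/(\pi r))$ nats, however imprecise the clock. The noise limits $K\log K$ to about $\frac12\log P$, which gives the stated rate. Most of our work goes into showing that no code does better, even in the constant term.

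Our second result concerns Nyquist-rate sampling with small jitter, at powers between $\sigma^{-2}$ and $\sigma^{-4}$. In this range jitter is already the dominant impairment, but the law above has not yet set in. We again find the capacity up to a vanishing term. It differs by an unbounded amount according to whether the transmitter knows the sampling offset.

Double-logarithmic growth is familiar from the noncoherent fading channels of Lapidoth and Moser \cite{LM}, and our first converse uses their duality approach. There the information is carried by the order of magnitude of every symbol. Here it is carried by the digits of a vanishing fraction of the samples. Our second result rests on a volume formula for the Mahler measure. Such volumes were computed by Chern and Vaaler \cite{CV} for real and complex polynomials, and Petersen and Sinclair \cite{PS} treated conjugate reciprocal polynomials with all roots on the unit circle. We adapt the Pfaffian method of de Bruijn \cite{dB} and Sinclair \cite{Sin} to real trigonometric polynomials with arbitrary roots.

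Section~\ref{sec:model} presents the model. Section~\ref{sec:cap} states the capacity results, Section~\ref{sec:ex} evaluates them, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

Logarithms are natural. We write $\jmath=\sqrt{-1}$ and $\sinc t=\sin(\pi t)/(\pi t)$, and $\varphi_v$ is the centered Gaussian density with standard deviation $v$. Differential entropy and mutual information are $h(\cdot)$ and $I(\cdot;\cdot)$. The letter $c$ denotes a positive constant which may change from line to line.

\section{Problem Formulation}\label{sec:model}

\subsection{Sampling with Jitter}

Time is measured in Nyquist intervals. The transmitted signal belongs to the space $\PW$ of real functions in $L^2(\R)$ whose spectrum lies in $[-\frac12,\frac12]$. Given a sampling interval $\Ts>0$ and an offset $\phi\in[0,\Ts)$, the nominal and the actual sampling instants are
\[
\bt_i=\phi+i\Ts,\qquad t_i=\bt_i+\sigma\xi_i,\qquad i\in\Z .
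\]
The receiver does not know the $t_i$. It observes
\begin{equation}\label{eq:model}
Y_i=x(t_i)+W_i,\qquad W_i=s(t_i)G_i,\qquad i=1,\dots,l .
\end{equation}
The $\xi_i$ and $G_i$ are independent standard Gaussian variables, independent of the message and of $\phi$. As in \cite{SADE}, the noise is memoryless and its standard deviation $s(t)$ is continuous, periodic and strictly positive. Its period is arbitrary. The power constraint is
\begin{equation}\label{eq:power}
\int_\R x(t)^2\,dt\le P\,l\,\Ts .
\end{equation}
For $\Ts=1$, $\sigma=0$ and a fixed offset, the sampling theorem reduces \eqref{eq:model}--\eqref{eq:power} to the channel of \cite{SADE}.

\subsection{Definitions}

\begin{definition}[Capacity]
A code of rate $R$ and length $l$ consists of $\lceil e^{Rl\Ts}\rceil$ signals in $\PW$ satisfying \eqref{eq:power}, and a decoder acting on $(Y_1,\dots,Y_l,\phi)$. Capacity is the supremum of the rates at which the average error probability can be made to vanish as $l\to\infty$.

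The clock is \emph{locked} if $\phi$ is a fixed number on which the code may depend. It is \emph{unlocked} if $\phi$ is uniform on $[0,\Ts)$, independent of the message, and known only to the decoder. The two capacities are denoted by $C_{\rm L}$ and $C_{\rm U}$.
\end{definition}

\begin{definition}[Sampler constants]
For real $z$ let $r(z)=\min_{i\in\Z}|t_i-z|$. Define
\[
\kappa(z)=\E\{-\log r(z)\mid\phi=0\},\qquad
\kappa_{\rm L}=\max_z\kappa(z),\qquad
\kappa_{\rm U}=\frac1\Ts\int_0^{\Ts}\kappa(z)\,dz .
\]
\end{definition}

For $\sigma>0$ we have $\Pr\{r(z)\le\epsilon\}\le c\epsilon$. Also $r(z)\le\Ts+\sigma|\xi_i|$, where $\bt_i$ is the nominal instant nearest to $z$. Thus $\log r(z)$ has uniformly bounded second moments. It follows that $\kappa$ is continuous and $\Ts$-periodic, and that truncating $\log r(z)$ at levels tending to $\pm\infty$ changes its mean by $o(1)$, uniformly in $z$.

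\begin{definition}[Mahler measure]
For even $N$, let $\TP(L,N)$ be the $(N+1)$-dimensional Euclidean space of real trigonometric polynomials of period $L$ and degree at most $N/2$, with norm $\|Z\|_2^2=\int_0^LZ^2$. The Mahler measure of $Z$ is $M(Z)=\exp\big(\frac1L\int_0^L\log|Z|\big)$.
\end{definition}

\section{Capacity of Bandlimited Channels with Sampling Jitter}\label{sec:cap}

Subsection~\ref{sub:high} treats a fixed sampler at high power. Subsection~\ref{sub:small} treats small jitter, and Subsection~\ref{sub:disc} discusses both results.

\subsection{Capacity Characterization at High Power}\label{sub:high}

\begin{theorem}\label{thm:high}
Fix $\Ts>0$, $\sigma>0$ and the noise profile $s$. For $\bullet\in\{{\rm L},{\rm U}\}$, the capacity of the channel \eqref{eq:model}--\eqref{eq:power} satisfies, as $P\to\infty$,
\begin{equation}\label{eq:high}
C_\bullet=\log\log P-\log\log\log P+\kappa_\bullet-\log2\pi+o(1).
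\end{equation}
This rate is achieved by pulse amplitude modulation, with a decoder that uses neither $\phi$ nor $s$. The symbol period is a multiple of $\Ts$ for the locked clock, and is incommensurate with $\Ts$ for the unlocked clock.
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:high}; we outline the converse here. A sample determines $x(t_i)$ to within about $|F(t_i)|$, where $F=x'+\jmath$. The increment of $x$ between two samples is controlled by the largest value of $|F|$ between them. The information in the samples is therefore bounded by the total descent of $\log|F|$ from these maxima to the sampling instants, plus a remainder. We write the descent as a sum over the complex zeros of $F$. Jensen's formula limits how many zeros can gather at one place, and this gives the right side of \eqref{eq:high}. Each zero outside a large cluster reduces the descent by more than it adds to the remainder. Away from the zeros $F$ is nearly exponential, and the samples there carry vanishing information.
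\end{IEEEproof}

\subsection{Capacity Characterization for Small Jitter}\label{sub:small}

With an unlocked clock and small jitter, the entropy of the sampling error is governed by the geometric mean of $|x'|$. The following formula measures the gain from constraining a geometric mean in place of a mean square.

\begin{proposition}\label{prop:vol}
In $\TP(L,N)$, for even $N\ge4$,
\begin{equation}\label{eq:vol}
\vol\{Z:M(Z)\le1\}=\frac{(N+1)^N}{N!}\,\vol\{Z:\|Z\|_2^2\le L\}.
\end{equation}
In particular, if $N\to\infty$ and $L/N\to1$, the logarithm of this volume is $\frac N2\log(2\pi e^3)+o(N)$. For an absolute constant $c_0$, at least half of this volume consists of polynomials with
\begin{equation}\label{eq:tame}
\|Z\|_\infty\le N^{c_0},\qquad \frac1L\int_0^L|Z|^{-1/2}\le N^{c_0}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:vol}.
\end{IEEEproof}

\begin{theorem}\label{thm:small}
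Let $\Ts=1$, fix $s$ and $2<\alpha<4$, and let $P=\sigma^{-\alpha}$. As $\sigma\to0$,
\begin{align}
C_{\rm U}&=\log\frac{e^2}{\pi\sigma}+o(1),\label{eq:U}\\
C_{\rm L}&=\log\frac{\log(\sigma^2P)}{\pi\sigma}+\frac12\log\frac e{2\pi}+o(1).\label{eq:L}
\end{align}
\end{theorem}

\begin{IEEEproof}
The proof is in Appendix~\ref{app:small}. For the unlocked clock, $x'$ is drawn uniformly from a large part of the set in Proposition~\ref{prop:vol}. For the locked clock, the values of $\log|x'|$ at nearly all nominal instants are independent and uniform over the available range.
\end{IEEEproof}

\subsection{Discussion}\label{sub:disc}

The synchronous and asynchronous capacities of \cite{SADE} both grow as $\frac12\log P$. By Theorem~\ref{thm:high}, any positive jitter leaves a vanishing fraction of them at high power. Coding at the asynchronous capacity, as advised in \cite[Sec.~III-D]{SADE}, accounts for the effect of the clock on the interference. It is not a safe rule once the effect on the signal dominates.

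The distinction between synchronous and asynchronous sampling nevertheless survives, with the signal in the role of the interference. A commensurate symbol period selects the best value of $\kappa(z)$, while an incommensurate one averages it. The relation between the clock and the period of the interference has no effect on either theorem.

Without jitter, sampling below the Nyquist rate reduces the leading term of capacity in proportion to the number of samples. With jitter it changes only the constant in \eqref{eq:high}. The scarce resource is then the number of zeros of $x'$, which the bandwidth fixes.

The error term in \eqref{eq:high} is not uniform in $\sigma$ and $\Ts$, and we do not determine the transition between the two theorems. The model also excludes accumulating clock noise, complex samples with a common timing error, and analog processing before the sampler.

\section{Numerical Examples and Discussion}\label{sec:ex}

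The numbers below evaluate the formulas of Section~\ref{sec:cap} without their $o(1)$ terms.

\subsection{The Dependence of Capacity on the Sampler}

Let $\sigma/\Ts\to0$. Then $\kappa(z)=-\E\log|\sigma\xi_0-z|+o(1)$ uniformly for $|z|\le\Ts/2$. With $\gamma_{\rm E}$ denoting Euler's constant,
\[
\kappa_{\rm L}=\log\frac1\sigma+\frac{\gamma_{\rm E}+\log2}2+o(1),\qquad
\kappa_{\rm U}=\log\frac{2e}{\Ts}+o(1).
\]
At high power, a locked system therefore gains one bit per Nyquist interval by halving the jitter, and asymptotically nothing by sampling faster. An unlocked system gains one bit by doubling the sampling rate, and asymptotically nothing by reducing the jitter.

\subsection{Comparison with the SNR Ceiling}

For a signal with a flat spectrum, the small-jitter SNR ceiling is $3/(\pi\sigma)^2$. The capacity \eqref{eq:U} corresponds to an SNR of $e^4/(\pi\sigma)^2$, which is higher by $12.6$~dB. For a bandwidth of $5$~GHz and a jitter of $1$~ps we have $\sigma=0.01$, and the range $\sigma^{-2}<P<\sigma^{-4}$ is $40$--$80$~dB above a unit noise level. The ceiling gives $5.8$ bits per sample, whereas \eqref{eq:U} gives $7.9$.

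\section{Conclusions}\label{sec:concl}

We determined, up to a vanishing term, the high-power capacity of a real bandlimited channel with memoryless cyclostationary Gaussian noise and independent Gaussian sampling jitter. It grows without bound, at a rate set by the bandwidth alone, and the sampler contributes one explicit constant. For Nyquist-rate sampling with small jitter and $P=\sigma^{-\alpha}$, $2<\alpha<4$, we also obtained closed forms for locked and unlocked clocks. In both regimes the gain over the SNR ceiling comes from shaping the derivative of the transmitted signal.

\appendices
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Two Auxiliary Lemmas}

The first lemma is the standard random coding bound for a threshold decoder.

\begin{lemma}\label{lem:code}
Suppose that for each $J$, a signal admissible for a duration $JK+O(1)$ is built from i.i.d.\ variables $U_1,\dots,U_J$. Let $\Theta_j\ge0$ satisfy $\E\Theta_j(U_j,y,\phi)\le1$ for every fixed $y$ and $\phi$. If $\Pr\{\sum_j\log\Theta_j(U_j,Y,\phi)\ge JKR\}\to1$, then the capacity is at least $R$.
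\end{lemma}

\begin{IEEEproof}
Draw $e^{JK(R-\epsilon)}$ independent codewords, and accept a codeword if $\prod_j\Theta_j\ge e^{JKR}$. By Markov's inequality, each incorrect codeword is accepted with probability at most $e^{-JKR}$.
\end{IEEEproof}

The second lemma replaces a bandlimited signal locally by a trigonometric polynomial. Let $I$ be an interval of large length $T$. Put $\Delta=T^{3/5}$, and let $I^{(n)}$ be the $n\Delta$-neighborhood of $I$. For $x\in\PW$ put
\[
A^2=\int_\R x(t)^2\,(1+\dist(t,I)/T)^{-2}\,dt .
\]
Since $x$ equals its convolution with a fixed Schwartz function, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ptw}
|x(t)|+|x'(t)|\le cA\,(1+\dist(t,I)/T).
\end{equation}
Let $n_0=\lceil T^{1/5}\rceil$. Define the window $g$ as the convolution of the indicator of $I^{(2)}$ with the probability density proportional to $\sinc^{2n_0}(t/\Delta)$. Its spectrum lies in $[-n_0/\Delta,n_0/\Delta]$. For large $T$ that density is at most $\min\{1,(\Delta/(\pi t))^{2n_0}\}$. Hence $|g|,|g'|\le1$, and at distance $d\ge\Delta$ from the boundary of $I^{(2)}$,
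\begin{equation}\label{eq:window}
|g-\mathbf 1_{I^{(2)}}|+|g'|\le T\pi^{-2n_0}(\Delta/d)^3 .
\end{equation}

\begin{lemma}\label{lem:per}
For large $T$ there are an odd integer $L$ and an even integer $N>L$, both $T+O(T^{3/5})$, and a linear map $x\mapsto\tx$ from $\PW$ to $\TP(L,N)$, such that $L\ge|I^{(3)}|$ and
\[
|x-\tx|+|x'-\tx'|\le Ae^{-2T^{1/5}}\ \text{ on }I^{(1)},\qquad
\|\tx\|_2+\|\tx\|_\infty+\|\tx'\|_\infty\le cA .
\]
\end{lemma}

\begin{IEEEproof}
Let $L$ be the least odd integer not below $T+6\Delta$, and put $\tx=\sum_{n\in\Z}(gx)(\cdot+nL)$. By Poisson summation, $\tx\in\TP(L,N)$ with $N=2\lceil L(\frac12+n_0/\Delta)\rceil$. Consider a period containing $I^{(3)}$. By \eqref{eq:ptw} and \eqref{eq:window}, the terms with $n\ne0$ and their derivatives sum there to at most $cAT\pi^{-2n_0}$. The same bound holds for $(g-1)x$ and its derivative on $I^{(1)}$. Both claims follow, since $\pi>e$.
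\end{IEEEproof}

\section{Proof of Theorem \ref{thm:high}}\label{app:high}

Put
\[
\Lambda=\tfrac12\log P,\qquad K_*=\frac{\Lambda}{\log\Lambda},\qquad \lambda=\log\log\Lambda,\qquad R_*=\log\frac{K_*}\pi+\kappa_\bullet .
\]
The claim is that $C_\bullet=R_*+o(1)$. Throughout, $P$ is large. Constants and $o(\cdot)$ terms may depend on $\Ts$, $\sigma$ and $s$, but not on the signal, the time interval or $\phi$.

Subsection~\ref{sub:ach} proves achievability, and Subsection~\ref{sub:block} reduces the converse to one interval. Subsection~\ref{sub:desc} bounds the total descent. Subsection~\ref{sub:reg} treats the samples far from the zeros, and Subsection~\ref{sub:out} combines these estimates.

\subsection{Achievability}\label{sub:ach}

Let $m\in[K_*-2,K_*]$ be even, and put $w(t)=\sin^m(\pi t)/\int_0^1\sin^m(\pi v)\,dv$. Fix a real Schwartz function $\gamma$ with spectrum in $[-1,1]$ and $\gamma(j)=\delta_j$ for $j\in\Z$, where $\delta$ is the Kronecker delta. A suitable multiple of $\sinc$ by a bandlimited Schwartz function will do. The numbers $a_j=\int_j^{j+1}w(t)\gamma(t-\frac12)\,dt$ satisfy
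\[
\sum_j|a_j-\delta_j|\le c\int_0^1w(v)\,|v-\tfrac12|\,dv\le\tfrac12 .
\]
By the Neumann series there is a sequence $b$ with $\|b\|_1\le4$ and $(a*b)_j=\delta_{j+1}-\delta_j$. Define the pulse
\[
\chi(t)=\int_{-\infty}^tw(v)\sum_nb_n\gamma(v-n-\tfrac12)\,dv .
\]
Then $\chi(j)=\delta_j$. Moreover, there are numbers $\beta_j$ with $\sum_j\beta_j\le c$ such that
\begin{equation}\label{eq:flat}
|\chi(j+v)-\delta_j|\le\beta_j\int_0^{|v|}w\le\beta_j\min\{1,c\sqrt m\,(\pi|v|)^m\},\qquad|v|\le\tfrac12 .
\end{equation}
So $\chi$ is integrable and bounded, and its spectrum, like that of $\chi'$, lies in $[-\frac m2-1,\frac m2+1]$.

Choose $K\in[m+2,m+2+\Ts]$ and $z_0\in[0,2\Ts]$, and put $z_j=z_0+jK$. Transmit
\[
x(t)=\sum_{j=1}^JU_j\,\chi\big((t-z_j)/K\big),
\]
where the $U_j$ are independent and uniform on $[-A_0,A_0]$. Then $x\in\PW$, $\|x\|_\infty\le cA_0$ and $\|x\|_1\le cA_0JK$. The power constraint therefore holds with $A_0=\sqrt P/c$. By \eqref{eq:flat},
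\[
|x(z_j+v)-U_j|\le cA_0\sqrt m\,(\pi|v|/K)^m .
\]
This holds for all real $v$, since for $|v|>K/2$ it follows from the bound on $\|x\|_\infty$.

The sets $\mathcal I_j=\{i:|i\Ts-z_j|\le K/3\}$ are disjoint. The functions
\[
\Theta_j(u,y)=\frac{A_0}{|\mathcal I_j|\log(1+A_0)}\sum_{i\in\mathcal I_j}\frac1{1+|u-y_i|}
\]
satisfy the hypothesis $\E\Theta_j(U_j,y)\le1$ of Lemma~\ref{lem:code}. Let $i_j\in\mathcal I_j$ minimize $|t_i-z_j|$, and let $r_j$ be the minimum. Keeping only this term,
\begin{align*}
\log\Theta_j(U_j,Y)&\ge\min\Big\{\log A_0,\ m\log\frac K{\pi r_j}\Big\}-\log(1+|G_{i_j}|)-c\log\Lambda\\
&\ge m\Big[\log\frac K\pi+\min\{\lambda/2,-\log r_j\}\Big]-\log(1+|G_{i_j}|)-c\log\Lambda .
\end{align*}
The second line uses $(\log A_0)/m\ge\log\Lambda-o(1)$ and $\log K=\log\Lambda-\lambda+o(1)$. Given $\phi$, these lower bounds are independent, with variances bounded in $j$. We have $r_j=r(z_j)$ with probability $1-o(1)$, and $\log r_j$ has bounded second moments. So the conditional mean of the $j$-th bound is
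\[
K\big[\log(K_*/\pi)+\kappa(z_j-\phi)+o(1)\big].
\]
For the locked clock take $K\in\Ts\Z$, and let $z_0-\phi$ maximize $\kappa$. For the unlocked clock take $K/\Ts$ irrational. By Weyl's equidistribution theorem, the average of $\kappa(z_j-\phi)$ over $j$ then tends to $\kappa_{\rm U}$ for every $\phi$. Chebyshev's inequality and Lemma~\ref{lem:code} give $C_\bullet\ge R_*-o(1)$.

\subsection{Reduction of the Converse to One Interval}\label{sub:block}

Partition the time axis into fixed intervals $I$ of length $T=\Lambda^5$, and assign sample $i$ to the interval containing $\bt_i$. Given $x$ and $\phi$, the outputs are independent, with densities $p_i\le c$. Let $Y$ be the vector of outputs assigned to $I$, and let $p=\prod_ip_i$ be its density.

\begin{lemma}\label{lem:block}
For each $I$ and $\phi$ there is a function $q\ge0$ with $\int q\le1$ such that, for every $x\in\PW$,
\[
\E\log\frac{p(Y)}{q(Y)}\le T(R_*+o(1))+\frac{cA^2}{\Lambda^2P}.
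\]
For the unlocked clock, the expectation includes $\phi$.
\end{lemma}

This lemma implies the converse. The product of the functions $q$ over the intervals gives the duality bound \cite{LM} on the mutual information between the message and the output, given $\phi$. Completing the first and last intervals with extra samples can only increase that information. The values of $A^2$ sum to at most $c\int x^2\le cPl\Ts$. Fano's inequality then yields $C_\bullet\le R_*+o(1)$.

To prove the lemma we take $q=\frac12(q^{0}+q^{1})$. Here $q^0$ is a product of standard Cauchy densities, and $q^1$ is constructed below. We always have
\begin{equation}\label{eq:crude}
\log\frac{p(Y)}{q(Y)}\le cT+\sum_i\log(1+Y_i^2),\qquad \E Y_i^2\le c(1+A^2),
\end{equation}
where the second bound follows from \eqref{eq:ptw}. If $A>\Lambda^4\sqrt P$, the expectation is at most $cT\log A\le cT\Lambda A^2/(\Lambda^8P)$, as required.

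From now on fix $x$ with $A\le\Lambda^4\sqrt P$. Let $\mathcal E$ be the event that all the instants $t_i$ assigned to $I$ lie in $I^{(1)}$. Its complement has probability at most $cTe^{-\Lambda^6/(2\sigma^2)}$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, the complement contributes at most $o(1)$. Lemma~\ref{lem:per} gives $\tx\in\TP(L,N)$ with $L,N=T(1+O(\Lambda^{-2}))$ and
\begin{equation}\label{eq:close}
|x-\tx|+|x'-\tx'|\le e^{-\Lambda/2}\quad\text{on }I^{(1)} .
\end{equation}

\subsection{The Total Descent}\label{sub:desc}

Put $F=\tx'+\jmath$ and $u=\log|F|$. On the real line $0\le u\le\Lambda+5\log\Lambda$. Since $\tx'$ is real, $F$ is a constant multiple of $\prod_z\sin(\pi(t-z)/L)$. The product runs over its zeros in the cylinder $\mathbb C/L\Z$, counted with multiplicity, and there are at most $N$ of them. Distances to zeros are measured in this cylinder. The zeros depend on $x$, but not on $\phi$ or the jitter.

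Let $n(\rho)$ be the largest number of zeros within distance $\rho$ of a real point. Since $F$ has exponential type at most $4$, we have $\log|F(t+\jmath y)|\le\Lambda+5\log\Lambda+4|y|$. As $|F|\ge1$ on $\R$, Jensen's formula gives
\[
n(\rho)\le\frac{\Lambda+5\log\Lambda+4\rho'}{\log(\rho'/\rho)},\qquad\rho'>\rho .
\]
Taking $\rho'=K_*$ gives the first bound below. Taking $\rho'=e\rho$ gives $n(\rho)\le c(\Lambda+\rho)$, and summing over dyadic annuli gives the second:
\begin{equation}\label{eq:count}
n(\log^2\Lambda)\le(1+o(1))K_*,\qquad
\sum_{z:\,|z-t|>\rho}\frac1{|z-t|}\le c\Big(\frac\Lambda\rho+\log\Lambda\Big)\quad(t\in\R,\ \rho\ge1).
\end{equation}

Call a zero \emph{clustered} if at least $\Lambda^{1/2}$ zeros lie within distance $2\Lambda^{1/4}$ of it, and \emph{loose} otherwise. Let $k$ be the number of loose zeros. A disc of radius $\Lambda^{1/4}$ contains at most $\Lambda^{1/2}$ loose zeros. By choosing a maximal separated subset, the clustered zeros can be covered by at most $N\Lambda^{-1/2}$ discs of radius $4\Lambda^{1/4}$.

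Given real points $v_1<\dots<v_J<v_{J+1}=v_1+L$, let $v_j^*$ maximize $u$ on $[v_j,v_{j+1}]$. The \emph{total descent} is
\[
V=\sum_{j=1}^J\big(u(v_j^*)-u(v_j)\big)=\sum_{j=1}^J\big(u(v_j^*)-u(v_{j+1})\big)\ge0 .
\]

\begin{lemma}\label{lem:desc}
Suppose that for each zero $z$, a number $d_z\in(0,\lambda]$ satisfies $d_z\le|z-v_j|$ for all $j$. Then
\[
V\le\sum_z\Big(\log\frac{K_*}{\pi d_z}-1\Big)+(1+o(1))T-\frac k{20}\log\Lambda .
\]
\end{lemma}

\begin{IEEEproof}
The factorization of $F$ gives $V=\sum_z\log|S(z)|$, where
\[
S(z)=\prod_{j=1}^J\frac{\sin(\pi(z-v_j^*)/L)}{\sin(\pi(z-v_j)/L)}
=w_0+\sum_{j=1}^Jw_j\,\frac\pi L\cot\frac{\pi(z-v_j)}L .
\]
The coefficients are real. The zeros and poles of $S$ interlace, so the residues $w_1,\dots,w_J$ have a common sign. By continuity this remains true, with zero residues allowed, when some $v_j^*$ is an endpoint. Since $|S(\jmath y)|\to1$ as $y\to\infty$, we get $w_0^2+(\frac\pi L\sum_{j\ge1}|w_j|)^2=1$. Also $|\frac\pi L\cot(\pi\zeta/L)|\le1/|\zeta|+c/L$. Therefore
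\[
|S(z)|\,d_z\le c\lambda+\sum_{j\ge1}|w_j|\min\Big\{1,\frac\lambda{|z-v_j|}\Big\},\qquad\sum_{j\ge1}|w_j|\le\frac L\pi .
\]
Sum this over all zeros, splitting at $|z-v_j|=\log^2\Lambda$. Then sum it over the loose zeros, splitting at $\Lambda^{1/4}$. By \eqref{eq:count},
\[
\sum_z|S(z)|d_z\le(1+o(1))\frac{K_*L}\pi,\qquad
\sum_{z\text{ loose}}|S(z)|d_z\le\Lambda^{4/5}L .
\]
Now apply $\log a\le\log a_0-1+a/a_0$ to $a=|S(z)|d_z$. Use $a_0=K_*/\pi$ for the clustered zeros and $a_0=\Lambda^{9/10}$ for the loose ones. The terms $a/a_0$ sum to at most $(1+o(1))T$. The claim follows because $\log\Lambda^{9/10}\le\log(K_*/\pi)-\frac1{20}\log\Lambda$.
\end{IEEEproof}

\subsection{Samples Far from the Zeros}\label{sub:reg}

Cut $I$ into fixed cells of length between $\lambda^2$ and $2\lambda^2$. Call a cell \emph{regular} if it contains a point $t$ with
\begin{equation}\label{eq:reg}
\sum_z|t-z|^{-2}\le\lambda^{-8}\quad\text{and}\quad\sum_z|t-z|^{-1}\le\log^2\Lambda=e^{2\lambda}.
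\end{equation}
The other cells have total length at most
\begin{equation}\label{eq:irr}
c\,(k\lambda^4+T/\log\Lambda).
\end{equation}
To see this, remove from $I$ the points within $\lambda^4$ of a loose zero or within $\Lambda^{1/4}$ of a clustered zero. They have measure at most $c(k\lambda^4+T\Lambda^{-1/4})$. Over the remaining set, the two sums in \eqref{eq:reg} have integrals at most $c(k\lambda^{-4}+T\Lambda^{-1/4})$ and $cT\log\Lambda$. Markov's inequality gives \eqref{eq:irr}.

For real $v$, let $x^\circ(v)$ be $\tx(v)$ rounded to the nearest multiple of $e^{\lceil u(v)\rceil-3\lambda}$. Let $H$ be a regular cell and $H^+$ its $\lambda$-neighborhood. We approximate $x$ on $H^+$ using three parameters:
\begin{itemize}
\item $b$ is the value of $F'/F$ at the center of $H$, rounded to the grid $\lambda^{-6}(\Z+\jmath\Z)$;
\item $\tau$, the \emph{anchor} of $H$, is the left endpoint of $H^+$ if $\re b\ge0$, and the right endpoint otherwise;
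\item $F_0$ is $F(\tau)$ rounded to the grid $\lambda^{-4}e^{\lceil u(\tau)\rceil}(\Z+\jmath\Z)$.
\end{itemize}
For all real $t$ put
\[
\hat F(t)=F_0e^{b(t-\tau)},\qquad\hat x(t)=x^\circ(\tau)+\int_\tau^t\re\hat F .
\]
For $\bt_i\in H$, let $q_i$ be the density of $\hat x(t_i)+W_i$ given $\phi$.

\begin{lemma}\label{lem:good}
If $\bt_i$ lies in a regular cell, then
\[
\E\Big\{\mathbf 1(|t_i-\bt_i|\le\lambda)\log\frac{p_i(Y_i)}{q_i(Y_i)}\,\Big|\,\phi\Big\}\le o(1).
\]
\end{lemma}

\begin{IEEEproof}
We first show that on $H^+$,
\begin{equation}\label{eq:warp}
x(t)=\hat x(\psi(t))+\varepsilon(t),\qquad|\psi(t)-t|+|\psi'(t)-1|+|\varepsilon(t)|\le c\lambda^{-2},
\end{equation}
for smooth functions $\psi$ and $\varepsilon$.

Every zero is at distance at least $\lambda^4$ from the point in \eqref{eq:reg}. So \eqref{eq:reg} holds on all of $H^+$ up to a factor $4$. It follows that $|(F'/F)'|\le c\lambda^{-8}$ and $|F'/F-b|\le c\lambda^{-6}$ on $H^+$, and that $|b|\le ce^{2\lambda}$. Hence $F=\hat F\cdot(1+O(\lambda^{-4}))$ on $H^+$. Since $\im F=1$, the argument of $F$ stays in $(0,\pi)$, and so $|\im b|\le c\lambda^{-2}$.

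Put $\theta=(|b|+\lambda^{-2})^{-1}$, so that $e^{-2\lambda}/c\le\theta\le\lambda^2$. The modulus $|\hat F|$ is nondecreasing away from $\tau$. Its integral between $\tau$ and $t\in H^+$ is thus at most $|\hat F(t)|\min\{3\lambda^2,1/|\re b|\}\le c\theta|\hat F(t)|$. The error at $\tau$ is at most $ce^{-3\lambda}|\hat F(\tau)|$. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:appr}
|x'-\hat x'|\le c\lambda^{-4}|\hat F|,\qquad|x-\hat x|\le c\lambda^{-4}\theta|\hat F|\qquad\text{on }H^+ .
\end{equation}

Suppose that $|\tx'|\le1$ at some point of $H^+$. At that point $F'/F=\tx''(\tx'-\jmath)/|F|^2$, whose real part is no larger in modulus than its imaginary part. So $|\re b|\le c\lambda^{-2}$, and $|\hat F|\le c$ on $H^+$. Then \eqref{eq:warp} holds with $\psi(t)=t$.

Otherwise $|\tx'|>1$ on $H^+$, so $|\hat x'|\ge|\hat F|/2$ there. For $t\in H^+$ and $|t'-t|\le\theta$ we then have $\hat x'(t')=\hat x'(t)(1+O(|t'-t|/\theta))$. In particular, $\hat x$ is strictly monotone on the $(\theta/c)$-neighborhood of $H^+$. By \eqref{eq:appr}, $\psi=\hat x^{-1}\circ x$ is defined on $H^+$, with $|\psi(t)-t|\le c\lambda^{-4}\theta$ and $\psi'=1+O(\lambda^{-4})$. Then \eqref{eq:warp} holds with $\varepsilon=0$.

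Let $f_i$ be the density of $t_i$. Write $p_i=p^{\rm in}+p^{\rm out}$, where $p^{\rm in}$ is the contribution of the event $|t_i-\bt_i|\le\lambda$. Using $\log(1+a)\le a$, the expectation in the lemma is at most
\[
\int p^{\rm in}\log\frac{p^{\rm in}}{q_i}+\Pr\{\sigma|\xi_i|>\lambda\}.
\]
The map $(t,w)\mapsto(t',w')=(\psi(t),w+\varepsilon(t))$ is injective, has Jacobian $\psi'(t)$, and turns $x(t)+w$ into $\hat x(t')+w'$. By the log-sum inequality, the last integral is at most
\[
\E\Big\{\mathbf 1(|t_i-\bt_i|\le\lambda)\log\frac{f_i(t_i)\,\varphi_{s(t_i)}(W_i)}{\psi'(t_i)\,f_i(\psi(t_i))\,\varphi_{s(\psi(t_i))}(W_i+\varepsilon(t_i))}\,\Big|\,\phi\Big\}.
\]
This is $o(1)$ by \eqref{eq:warp}, because $f_i$ is Gaussian and $s$ is uniformly continuous and bounded below.
\end{IEEEproof}

\subsection{The Output Density}\label{sub:out}

Call sample $i$ \emph{good} if $\bt_i$ lies in a regular cell and $|t_i-\bt_i|\le\lambda$, and \emph{bad} otherwise. On $\mathcal E$, let $v_1<\dots<v_J$ be the anchors together with the instants $t_i$ of the bad samples. They are almost surely distinct. By \eqref{eq:irr},
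\begin{equation}\label{eq:J}
\E J\le c\,(k\lambda^4+T/\lambda^2).
\end{equation}

Represent each zero with its real part in a fixed period containing $I^{(3)}$, and put $d_z=\min\{\lambda,r(\re z)\}$. Anchors are farther than $\lambda$ from every zero, and on $\mathcal E$ the sampling instants are farther than $\lambda$ from the ends of the period. So Lemma~\ref{lem:desc} applies. Since the zeros do not depend on $\phi$ or the jitter, $\E\{-\log d_z\}\le\kappa_\bullet+o(1)$. The terms of the sum in Lemma~\ref{lem:desc} are positive, and there are at most $T(1+O(\Lambda^{-2}))$ of them. Hence
\begin{equation}\label{eq:EV}
\E\{V\mathbf 1_{\mathcal E}\}\le T(R_*+o(1))-\frac k{40}\log\Lambda .
\end{equation}

We now describe the following data, in order, with a prefix code that depends on $\phi$ but not on $x$. Lengths are in nats. An integer $n$ can be encoded with length $2\log(2+|n|)+c$. We repeatedly use
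\begin{equation}\label{eq:elem}
\log a\le\beta+e^{-\beta}a,\qquad\beta\in\{\lambda,2\lambda\}.
\end{equation}
\begin{enumerate}
\item \emph{The regular cells, their parameters $b$, and the bad indices.} The cells cost at most $T/\lambda^2$, and each $b$ costs $c\lambda$. A Bernoulli$(e^{-\lambda})$ code for the bad indices costs at most $\lambda J+cTe^{-\lambda}$. These data determine the anchors.

\item \emph{The integers $\lfloor t_i\rfloor-\lfloor\bt_i\rfloor$ for bad $i$, and the order of the points $v_j$ within each unit interval.} If these intervals contain $n_1,n_2,\dots$ points, the cost is at most $\sum_{i\text{ bad}}(2\log(3+\sigma|\xi_i|)+c)+\sum_\nu n_\nu\log n_\nu$. Apart from at most two anchors, $n_\nu$ is bounded by a sum of independent indicators with bounded mean. So $\E\sum_\nu n_\nu^2\le cT$. By \eqref{eq:elem}, the expected cost is at most $c\lambda\E J+o(T)$.

\item \emph{The integers $\lceil u(v_1)\rceil,\lceil u(v_1^*)\rceil,\lceil u(v_2)\rceil,\dots$, and the parameters $F_0$.} The first integer costs $c\log\Lambda$. The successive differences have moduli summing to at most $2V+2J$. By \eqref{eq:elem} with $\beta=2\lambda$, they cost at most $c\lambda J+cV/\log^2\Lambda$. Each $F_0$ then costs at most $c\lambda$.

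\item \emph{The rounded values $x^\circ(v_1),\dots,x^\circ(v_J)$.} The first costs $c\Lambda$. Put $g_j=\lfloor v_{j+1}\rfloor-\lfloor v_j\rfloor+1$. Then $|\tx(v_{j+1})-\tx(v_j)|\le g_je^{u(v_j^*)}$. Given the preceding data, $x^\circ(v_{j+1})$ therefore takes at most $cg_je^{u(v_j^*)-u(v_{j+1})+3\lambda}$ values. Since $\sum_jg_j\le L+J$, the total cost is at most $V+c\lambda J+o(T)$, again by \eqref{eq:elem}.
\end{enumerate}
Let $\mathsf D$ be the whole description and $\ell(\mathsf D)$ its length. By \eqref{eq:EV}, $\E\{V\mathbf 1_{\mathcal E}\}/\log^2\Lambda=o(T)$. Thus
\begin{equation}\label{eq:len}
\E\{\ell(\mathsf D)\mathbf 1_{\mathcal E}\}\le\E\{V\mathbf 1_{\mathcal E}\}+c\lambda\E J+o(T).
\end{equation}

The description determines a density $q_i(\cdot|\mathsf D)$ for each sample. For good $i$ it is the density $q_i$ of Lemma~\ref{lem:good}. For bad $i$ it is the Cauchy density with center $x^\circ(t_i)$ and scale $e^{\lceil u(t_i)\rceil}$. Define
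\[
q^1(y)=\sum_{\mathsf d}e^{-\ell(\mathsf d)}\prod_iq_i(y_i|\mathsf d),
\]
where the sum is over all possible descriptions. This function does not depend on $x$, and $\int q^1\le1$ by Kraft's inequality. On $\mathcal E$,
\begin{equation}\label{eq:split}
\log\frac{p(Y)}{q(Y)}\le\log2+\ell(\mathsf D)+\sum_i\log\frac{p_i(Y_i)}{q_i(Y_i|\mathsf D)} .
\end{equation}
The good samples contribute at most $o(T)$ to the expectation. This follows from Lemma~\ref{lem:good}, because for a good sample the event $\mathcal E$ constrains only the other instants, which are independent of it given $\phi$.

For a bad sample, $-\log q_i(Y_i|\mathsf D)\le u(t_i)+c+\log(1+W_i^2)$. By \eqref{eq:elem}, its term in \eqref{eq:split} is at most
\[
c\lambda+e^{-\lambda}\big(p_i(Y_i)|F(t_i)|+1+W_i^2\big).
\]
Cut $I^{(1)}$ into at most $cT$ pieces $Q$, each of length at most one, on which $\tx$ is monotone. By \eqref{eq:close}, $\varphi_{s(t)}(y-x(t))\le ce^{-|y-\tx(t)|}$ on $I^{(1)}$. Since $\int p_i=1$,
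\[
\E\{p_i(Y_i)|F(t_i)|\mathbf 1_{\mathcal E}\mid\phi\}\le c\sup_y\int_{I^{(1)}}f_i(t)(1+|\tx'(t)|)e^{-|y-\tx(t)|}\,dt\le c+c\sum_Q\sup_Qf_i .
\]
For each piece, $\sum_i\sup_Qf_i\le c$. So these expectations sum to at most $cT$, and the bad samples contribute at most $c\lambda\E J+o(T)$.

Combining \eqref{eq:J}, \eqref{eq:EV}, \eqref{eq:len} and \eqref{eq:split},
\[
\E\log\frac{p(Y)}{q(Y)}\le T(R_*+o(1))-k\Big(\frac{\log\Lambda}{40}-c\lambda^5\Big).
\]
The last bracket is positive because $\log\Lambda=e^\lambda$. This proves Lemma~\ref{lem:block} and Theorem~\ref{thm:high}. \qed

\section{Proof of Proposition \ref{prop:vol}}\label{app:vol}

By scaling we may take $L=2\pi$ and use the norm $(\frac1{2\pi}\int_0^{2\pi}Z^2)^{1/2}$. Almost every $Z$ has a unique representation
\[
Z=a\,p_z,\qquad p_z(\theta)=\prod_{j=1}^N2\sin\frac{\theta-z_j}2 .
\]
Here $a$ is real, and $z$ is a set of $N$ distinct points, closed under conjugation, with real parts in $[0,2\pi)$. Put
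\[
\mu(z)=\prod_je^{|\im z_j|/2},\qquad D(z)=\prod_{i<j}\Big|2\sin\frac{z_j-z_i}2\Big| .
\]
Jensen's formula gives $M(Z)=|a|\mu(z)$. The Vandermonde Jacobian for the roots $e^{\jmath z_j}$, whose moduli have product one, gives the volume element $|a|^ND(z)\,da\,dz$. In $dz$ the zeros are unordered, each real zero carries Lebesgue measure, and each pair $\theta\pm\jmath y$ with $y>0$ carries $2\,d\theta\,dy$. Integrating over $a$,
\[
\vol\{M\le1\}=\frac{2Q_N}{N+1},\qquad Q_N=\int D(z)\mu(z)^{-N-1}\,dz .
\]

Let $\mathbf e(\theta)$ have coordinates $\sqrt2\cos\nu\theta$ and $\sqrt2\sin\nu\theta$ for $\nu=\frac12,\frac32,\dots,\frac{N-1}2$. Then
\[
\det[\mathbf e(z_1),\dots,\mathbf e(z_N)]=\pm\prod_{i<j}2\sin\frac{z_j-z_i}2,
\]
with a sign depending only on $N$. List the real zeros in increasing order. Replace the two columns of each conjugate pair by $\re\mathbf e(\theta+\jmath y)$ and $2\im\mathbf e(\theta+\jmath y)$. The determinant becomes $\pm D(z)$, again with a fixed sign. Define the bivectors
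\[
\omega_1=\iint_{0<\theta<\theta'<2\pi}\mathbf e(\theta)\wedge\mathbf e(\theta')\,d\theta\,d\theta',\qquad
\omega_2=4\int_0^\infty\!\!\int_0^{2\pi}\re\mathbf e(\theta+\jmath y)\wedge\im\mathbf e(\theta+\jmath y)\,e^{-(N+1)y}\,d\theta\,dy .
\]
De Bruijn's identity \cite{dB} states that $\omega_1^{\wedge n}/n!$ is the integral of $\mathbf e(\theta_1)\wedge\dots\wedge\mathbf e(\theta_{2n})$ over $\theta_1<\dots<\theta_{2n}$. By the binomial theorem, $Q_N$ is therefore the modulus of $(\omega_1+\omega_2)^{\wedge N/2}/(N/2)!$.

A translation of $\theta$ rotates the $\nu$-th coordinate plane at speed $\nu$. Both bivectors are invariant under these rotations; for $\omega_1$ this uses $\mathbf e(\theta+2\pi)=-\mathbf e(\theta)$. So neither has components between different planes. The component of $\omega_1+\omega_2$ in the $\nu$-th plane is
\[
2\int_0^{2\pi}(2\pi-v)\sin(\nu v)\,dv+8\pi\int_0^\infty\sinh(2\nu y)e^{-(N+1)y}\,dy=\frac{4\pi}\nu\cdot\frac{(N+1)^2}{(N+1)^2-4\nu^2}.
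\]
Multiplying over $\nu$ gives
\[
Q_N=\frac{\pi^{(N+1)/2}}{\Gamma((N+1)/2)}\cdot\frac{(N+1)^N}{N!},
\]
which is \eqref{eq:vol}. The asymptotic form follows from Stirling's formula. We also see that $Q_{N\pm2}\le cNQ_N$.

It remains to prove \eqref{eq:tame}. Let $Z$ be uniform on $\{M\le1\}$. Its zeros have density $D\mu^{-N-1}/Q_N$, and $|Z|/M(Z)=|p_z|/\mu(z)$. Adding two real zeros $\theta,\theta'$ multiplies $D$ by $|p_z(\theta)p_z(\theta')\,2\sin\frac{\theta-\theta'}2|$ and leaves $\mu$ unchanged. By Bernstein's inequality, $|p_z|\ge\|p_z\|_\infty/2$ on an arc of length $1/N$. So this factor has integral at least $\|p_z\|_\infty^2/(cN^3)$, and
\begin{equation}\label{eq:mom}
\E\big(\|p_z\|_\infty/\mu\big)^2\le cN^5Q_{N+2}/Q_N\le cN^6 .
\end{equation}

Next, the expansion $1/p_z(\theta)=\sum_j\cot\big(\frac{\theta-z_j}2\big)/(2p_z'(z_j))$ gives
\[
\int_0^{2\pi}(\mu/|p_z|)^{1/2}\le c\Big(N\sum_j\mu/|p_z'(z_j)|\Big)^{1/2}.
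\]
Give $z_j$ a partner $z'$, namely its conjugate if $z_j$ is not real, and another real zero otherwise. Let $z^-$ be the remaining $N-2$ zeros, and put $y=|\im z'|$. Then $\mu(z)=\mu(z^-)e^y$, and
\[
D(z)/|p_z'(z_j)|=D(z^-)|p_{z^-}(z')|\le D(z^-)\|p_{z^-}\|_\infty e^{(N-2)y/2}.
\]
Integrating over $z_j$ and its partner, and using \eqref{eq:mom} with $N-2$ in place of $N$,
\[
\E\sum_j\frac\mu{|p_z'(z_j)|}\le\frac c{Q_N}\int D(z^-)\|p_{z^-}\|_\infty\,\mu(z^-)^{-N}dz^-\le cN^4 .
\]
Finally, $\Pr\{M(Z)<\frac12\}=2^{-N-1}$. Markov's inequality now gives \eqref{eq:tame}. \qed

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

Put $\Lambda=\frac12\log P$. Then $\sigma\sqrt P$ and $1/(\sigma^2\sqrt P)$ both grow exponentially in $\Lambda$. Constants here do not depend on $\sigma$. On the polynomials of mean zero in $\TP(L,N)$, differentiation has determinant
\begin{equation}\label{eq:diff}
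\prod_{0<|n|\le N/2}\frac{2\pi|n|}L=\exp\Big(N\log\frac\pi e+o(N)\Big)\qquad(N\to\infty,\ L/N\to1).
\end{equation}
Write $c_1=\log(e/\pi)-\frac12\log(2\pi e)$. The two claims are
\begin{equation}\label{eq:claims}
C_{\rm U}=\log\frac{\sqrt{2\pi e^3}}\sigma+c_1+o(1),\qquad C_{\rm L}=\log\frac{\log(\sigma^2P)}\sigma+c_1+o(1).
\end{equation}

\subsection{Converse}

Let $X$ be the transmitted codeword, and put $T=l+1$. In this subsection $o(T)$ denotes a term whose ratio to $T$ vanishes when first $T\to\infty$ and then $\sigma\to0$.

Apply Lemma~\ref{lem:per} to $I=[0,T]$. It gives $\tilde X\in\TP(L,N)$ with $\|\tilde X\|_2^2\le cPT$. Put $\eta=P^{1/4}$, so that $\sigma\sqrt P\ll\eta\ll1/\sigma$. Let $X^*=\tilde X+\eta\Gamma$, where $\Gamma$ is an independent standard Gaussian vector in $\TP(L,N)$. By Parseval's identity, $\sum_i\E(X(t_i)-X(\bt_i))^2\le\pi^2\sigma^2PT$. Hence $\sum_i\E(Y_i-X^*(\bt_i))^2\le\eta^2(T+o(T))$, and
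\begin{align}
I(X;Y|\phi)&\le h(X^*)-h(\eta\Gamma)+h(Y|X^*,\phi)-h(Y|X,\phi)\notag\\
&\le h(X^*)-h(Y|X,\phi)+o(T).\label{eq:genie}
\end{align}

To bound the last entropy, fix $X=x$ and $\phi$. Write $x(t_i)=x(\bt_i)+\sigma x'(\bt_i)\xi_i+\varepsilon_i$. Parseval's identity gives $\sum_i\E\varepsilon_i^2\le c\sigma^4PT=o(T)$. Compare $Y_i$ with the Gaussian variable $x(\bt_i)+\sigma x'(\bt_i)\xi_i+s(\bt_i)G_i$, whose variance we call $v_i^2$. Conditioning on $\xi_i$ shows that the relative entropy $\mathcal D_i$ of $Y_i$ from this variable is at most $c\E\varepsilon_i^2+o(1)$. Also
\[
h(Y_i)=\log(\sqrt{2\pi}\,v_i)+\frac{\E(Y_i-x(\bt_i))^2}{2v_i^2}-\mathcal D_i ,
\]
and the middle term is at least $\frac12-c(\E\varepsilon_i^2)^{1/2}-o(1)$.

Let $s_0=\min s$ and $w(z)=(s_0^2+\sigma^2z^2)^{1/2}$, so that $v_i\ge w(x'(\bt_i))$. Put $Z=(X^*)'+\zeta/\sqrt L$, where $\zeta$ is an independent standard Gaussian variable. Then $Z$ has a density on $\TP(L,N)$, and $\E\|Z\|_2^2\le cPT$. The function $\log w$ is $c\sigma$-Lipschitz, and $\E|Z(\bt_i)-X'(\bt_i)|\le c\eta$. Since $\sigma\eta\to0$,
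\[
h(Y|X,\phi)\ge\frac T2\log(2\pi e)+\sum_{i=1}^l\E\log w(Z(\bt_i))-o(T).
\]
The constant coefficient of $X^*$ has entropy $o(T)$, so \eqref{eq:diff} gives $h(X^*)\le h(Z)+T\log(e/\pi)+o(T)$. Thus \eqref{eq:genie} becomes
\begin{equation}\label{eq:conv}
I(X;Y|\phi)\le h(Z)-\sum_{i=1}^l\E\log w(Z(\bt_i))+c_1T+o(T).
\end{equation}

\emph{Unlocked clock.} As $\phi$ is independent of $Z$, the sum in \eqref{eq:conv} equals $\E\int_1^T\log w(Z)$. By Jensen's inequality, completing the integral to a full period adds at most $o(T)$. So the sum is at least $L\,\E\log(\sigma M_+)-o(T)$, where $M_+=\max\{M(Z),s_0/\sigma\}$. For fixed small $\sigma$, $\E\log M_+$ is positive and bounded in $T$. The integer $\lceil N\log M_+\rceil$ therefore has entropy $O(\log T)$. Conditioning on it and using Proposition~\ref{prop:vol},
\[
h(Z)\le\frac T2\log(2\pi e^3)+(N+1)\E\log M_++o(T).
\]
Fano's inequality and \eqref{eq:conv} give the upper bound on $C_{\rm U}$ in \eqref{eq:claims}.

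\emph{Locked clock.} Any $O(T^{3/5})$ coordinates with total mean energy $O(T)$ have entropy at most $o(T)$. Given the Fourier coefficients of $Z$ with index $|n|>L/2$, the samples $Z(\bt_1),\dots,Z(\bt_L)$ are an isometric image of the other coefficients. Hence $h(Z)\le\sum_{i=1}^lh(Z(\bt_i))+o(T)$. Comparing with the density proportional to $e^{-z^2/(P\Lambda)}/w(z)$,
\[
h(Z(\bt_i))-\E\log w(Z(\bt_i))\le\log\int_\R\frac{e^{-z^2/(P\Lambda)}}{w(z)}\,dz+\frac{\E Z(\bt_i)^2}{P\Lambda}.
\]
The integral is $(1+o(1))\sigma^{-1}\log(\sigma^2P)$, and the last terms sum to at most $cT/\Lambda$. This gives the upper bound on $C_{\rm L}$.

\subsection{Achievability}

Now let $T=\lceil\Lambda^5\rceil$, and let $g$ be the window \eqref{eq:window} for $I=[0,T]$. Let $N$ be the largest even integer with $N/(2T)+n_0/\Delta\le\frac12$, and put $K=\lceil T+6\Delta\rceil$. Both $T-N$ and $K-T$ are $O(\Lambda^3)$. A loss of $O(\Lambda)$ nats on each of this many coordinates is therefore $o(T)$. Below, $\bt_i$ runs over the $T$ nominal instants in $[0,T)$. Sampling at these instants is an isometry on $\TP(T,N)$.

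Let $\TP^0$ be the subspace of $\TP(T,N)$ with mean zero, and let $z_0$ be a constant. Let $Z$ have a density $\rho$ on $z_0+\TP^0$, with $\log\rho$ bounded on its support and $\|Z\|_\infty\le\sqrt P/T^2$. Let $X(t)$ be $z_0t$ plus the antiderivative of $Z-z_0$ with mean zero. Put $v_i=\sigma|Z(\bt_i)|+\Lambda$. We claim that the rate
\begin{equation}\label{eq:ach}
\frac1T\Big(h(Z)-\sum_i\E\log v_i\Big)+c_1-o(1)
\end{equation}
is achievable. For the unlocked clock we require that the law of $Z$ be translation invariant, so that \eqref{eq:ach} does not depend on $\phi$.

Transmit $\sum_{j=1}^J(gX_j)(t-jK)$, where the $X_j$ are independent copies of $X$. This signal is in $\PW$ by the choice of $N$. By \eqref{eq:window}, it satisfies the power constraint, and it differs from $X_j(t-jK)$ by at most one on $jK+I^{(1)}$. For the outputs $y$ of one block, put
\[
\Phi(Z,y)=\prod_i\varphi_{v_i}(y_i-X(\bt_i))\,\mathbf 1\big(|y_i-X(\bt_i)|\le\Lambda v_i\big),\qquad
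\Omega=\sup_y\int_{\{\rho>0\}}\Phi(Z,y)\,dZ .
\]
Fix $y$, and fix one $Z^*$ in the support with $\Phi(Z^*,y)>0$. Any other such $Z$ satisfies
\[
\|Z-Z^*\|_\infty\le\pi\|X-X^*\|_2\le c\sqrt T\Lambda\,\sigma\sqrt P\le1/\sigma .
\]
So $|v_i-v_i^*|\le1$, where $v_i^*$ corresponds to $Z^*$, and $\varphi_{v_i}\le(1+2/\Lambda)\varphi_{v_i^*+1}$. By \eqref{eq:diff} and the Cauchy--Binet formula, there are $N$ indices for which $Z\mapsto(X(\bt_i))_i$ has Jacobian at least $\binom TN^{-1/2}\exp(T\log(e/\pi)-o(T))$. Integrate in these $N$ coordinates, and bound the other Gaussian densities by one. This gives $\log\Omega\le T\log(\pi/e)+o(T)$.

Use Lemma~\ref{lem:code} with $\Theta=\frac12\big(1+\Phi(Z,y)/(\Omega\rho(Z))\big)$. Outside an event of probability $cTe^{-\Lambda/2}$, all the $|\xi_i|$ and $|G_i|$ of a block are at most $\sqrt\Lambda$. In that case Taylor's formula gives $|Y_i-X(\bt_i)|\le v_i(|\xi_i|+c/\sqrt\Lambda)$, and so
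\[
\log(2\Theta)\ge-\log\rho(Z)-\log\Omega-\sum_i\Big(\log(\sqrt{2\pi}\,v_i)+\tfrac12\big(|\xi_i|+c/\sqrt\Lambda\big)^2\Big).
\]
On the exceptional event we use $\log(2\Theta)\ge0$. Given $\phi$, these lower bounds are i.i.d.\ across blocks. The law of large numbers proves \eqref{eq:ach}.

\emph{Unlocked clock.} Let $\mathcal B\subset\TP(T,N)$ be the set on which $M\le1$ and \eqref{eq:tame} holds. By Proposition~\ref{prop:vol} and Fubini's theorem, some slice of $\mathcal B$ with a fixed mean has volume at least $\exp(\frac T2\log(2\pi e^3)-o(T))$. The slice is translation invariant. Let $Z/a$ be uniform on it, where $a=\sqrt P/T^{c_0+2}$. Then
\[
h(Z)\ge T\log\big(a\sqrt{2\pi e^3}\big)-o(T).
\]
By \eqref{eq:tame} and the inequality $\log(1+v)\le\sqrt v$,
\[
\E\log v_i\le\log(\sigma a)+T^{c_0}\sqrt{\Lambda/(\sigma a)}=\log(\sigma a)+o(1).
\]
Substituting in \eqref{eq:ach} gives the lower bound on $C_{\rm U}$.

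\emph{Locked clock.} Take $z_0=0$. Choose the set $\mathcal S$ of $N$ indices that maximizes the Jacobian of $Z\mapsto(Z(\bt_i))_{i\in\mathcal S}$ on $\TP^0$. This Jacobian lies in $(0,1]$. By Cramer's rule, each other sample is a combination of these $N$ samples with coefficients of modulus at most one. Let the $Z(\bt_i)$, $i\in\mathcal S$, be independent with density $1/(\beta|z|)$ on $\Lambda^2/\sigma\le|z|\le\sqrt P/T^4$. The normalizing constant is $\beta=(1+o(1))\log(\sigma^2P)$, and $\|Z\|_\infty\le\|Z\|_2\le\sqrt P/T^2$. We have
\[
h(Z)\ge\sum_{i\in\mathcal S}\E\log\big(\beta|Z(\bt_i)|\big).
\]
Moreover, $\log v_i\le\log(\sigma|Z(\bt_i)|)+1/\Lambda$ for $i\in\mathcal S$, and $\log v_i\le c\Lambda$ for the other $O(\Lambda^3)$ indices. Substituting in \eqref{eq:ach} gives the lower bound on $C_{\rm L}$. \qed

\end{document}
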